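# Calibration Coverage under Affine Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse target calibration, the target feature distribution is observed at some label levels and must be inferred at the others. Under Lipschitz regularity, the minimax error is proportional to a coverage term $\rho(\mathcal A)$. The known lower bound uses features that reverse direction at every calibration level. We ask whether it survives when each unit's features are affine in the label. It does. With $K$ equally spaced and equally weighted levels, the minimax error remains within an absolute constant of the coverage bound for **every** calibration set, already in latent dimension $\exp(O((\log\log K)^2))$. For scalar features, in contrast, two calibration sets of equal size and coverage can have minimax errors that differ by a power of $K$. The lower bound turns a cryptographic protocol into a distribution on straight lines, and we also give a reduction in the opposite direction.

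## 1 Introduction

Calibrating a sensor on a new machine requires measurements at controlled fault severities, and usually only some severities can be produced. *Condition Coverage in Sparse Target Calibration for Domain Adaptation* (Anonymous, 2027) quantifies the resulting uncertainty. If the conditional feature distributions are $L$-Lipschitz in $W_1$, every estimator of the unseen distributions has worst-case error at least $L\rho(\mathcal A)$. Here $\rho(\mathcal A)$ is the mean distance from a level to the calibration set $\mathcal A$.

That proof moves a point mass along a zigzag with a corner at each calibration level. Physical responses are often much more regular: the force from a rotor imbalance, for example, is proportional to the attached mass. Since regularity usually improves interpolation, one might expect the coverage term to overstate the difficulty.

We test this expectation with affine responses. Each unit has features $X+tV$ at level $t$, with a random intercept $X$ and a random slope $V$. Two measurements of the same unit would determine its whole response. Calibration, however, reveals only the distribution at each observed level.

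Hiding a discrepancy in one gap of $\mathcal A$ is not difficult. Giving each gap its own coordinates, though, multiplies the slope by the square root of the number of gaps. The problem is to hide discrepancies across all the gaps of an irregular set with one slope budget.

We make three contributions.

- We determine the minimax error for affine responses, up to an absolute constant, for every calibration set in moderately large dimension. It is $\Theta(L\rho(\mathcal A))$. The coverage term in the target-risk bound also remains necessary.
- We show that coverage does not determine the error for scalar features. A randomized design beats an equally spaced design with the same coverage by a polynomial factor.
- We relate the required dimension, in both directions, to the communication cost of conditional disclosure of secrets.

## 2 Related Work

**Coverage and interpolation.** The closest result is Theorem 1 of Anonymous (2027), whose loss and oracle observation model we retain. Chewi et al. (2021) obtain interpolation errors quadratic in the mesh under assumptions that include a Lipschitz velocity field. Kim (2026) gives minimax forecasting rates for constant velocities generated by a Lipschitz gradient field. In those models position determines velocity. In ours, units with equal features may have different slopes.

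**Random coefficients and tomography.** Our model is a linear random coefficient model. Hermann & Holzmann (2021) study which moments are identified from finitely many regressor values. Nonuniqueness from finitely many projections is classical (Rényi, 1952; Logan, 1975), and Zhang & Zheng (2026) construct straight-line couplings with prescribed common snapshots. Our equally spaced scalar example is a version of this classical aliasing. What we add is ambiguity of the largest possible order, averaged over the unseen levels, for an arbitrary design.

**Disclosure and testing.** Conditional disclosure of secrets is due to Gertner et al. (2000). We use the protocols of Liu et al. (2018) and of the preprint [PSM] as black boxes. Our Fourier cancellation adapts the classical Riesz-product argument. The scalar upper bound combines the closeness tester of Chan et al. (2014) with an Occam-type count. Gay et al. (2015) use a related sampling idea in lower bounds for disclosure.

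## 3 Problem Formulation

Let $\mathcal C=\{0,\dots,K-1\}$, where $K\ge4$, and put $k=\lceil\log_2K\rceil$. A design is a nonempty set $\mathcal A\subseteq\mathcal C$. Its unseen levels are $\mathcal U=\mathcal C\setminus\mathcal A$, and its coverage is
$$\rho(\mathcal A)=\frac1K\sum_{u\in\mathcal U}\operatorname{dist}(u,\mathcal A).$$
The letters $c,C$ denote positive absolute constants whose values may change.

An *affine family of speed at most $L$* in $\mathbb R^d$ has the form
$$Q^t=\mathcal L(X+tV),\qquad \mathbb E\|X\|<\infty,\qquad \mathbb E\|V\|^2\le L^2,$$
where the norm is Euclidean and $X,V$ may be dependent. Such a family satisfies the regularity condition $W_1(Q^t,Q^{t'})\le L|t-t'|$ of Anonymous (2027).

An estimator receives $(Q^a)_{a\in\mathcal A}$ exactly. Its minimax error over these families is
$$\mathcal E_d(\mathcal A)=\inf_{\widehat{\mathbf Q}}\sup_{\mathbf Q}\frac1K\sum_{u\in\mathcal U}W_1(\widehat Q^u,Q^u).$$
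This quantity is proportional to $L$.

Call two affine families $\mathbf Q_+,\mathbf Q_-$ *twins* if they agree on $\mathcal A$. Their *separation* is $K^{-1}\sum_uW_1(Q_+^u,Q_-^u)$. If $\Sigma$ is the supremum of the separation over twins of speed at most $L$, then
$$\Sigma/2\le\mathcal E_d(\mathcal A)\le\Sigma. \tag{1}$$
The left inequality is the triangle inequality. For the right one, output any admissible family consistent with the data.

## 4 Minimax Error under Affine Responses

### 4.1 Conditional Disclosure

Let $f:\{0,1\}^k\to\{0,1\}$. A *disclosure scheme* for $f$ assigns to each secret $b\in\{\pm1\}$ jointly distributed strings
$$M_{p,e}\in\{\pm1\}^{n_p},\qquad 0\le p<k,\quad e\in\{0,1\}.$$
The transcript on input $x$ is $M(x)=(M_{p,x_p})_p$. Its laws under the two secrets must be equal if $f(x)=0$, and must have disjoint supports if $f(x)=1$. Let $D_k$ be the least integer such that every $f$ has a scheme with $\sum_pn_p\le D_k$.

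Liu et al. (2018) prove $D_k\le2^{O(\sqrt k\log k)}$. Corollary 31 of [PSM] gives every Boolean function of $k+1$ one-bit inputs a perfectly correct and perfectly private simultaneous-message protocol of length $2^{O(\log^2k)}$. Apply it to $f(x)\wedge[b=1]$, and append the message for $b$ to the first party's message. This gives
$$D_k\le 2^{O(\log^2k)}. \tag{2}$$

### 4.2 Why Coverage Remains Necessary

**Theorem 1 (Coverage bound for affine responses).** *If $d\ge Ck^6D_k^4$, then every design satisfies*
$$cL\rho(\mathcal A)\le\mathcal E_d(\mathcal A)\le L\rho(\mathcal A).$$
*If arbitrary level weights replace $1/K$ in both the loss and the coverage, the lower bound $cL\rho(\mathcal A)/\sqrt k$ holds for $d\ge Ck^7D_k^4$.*

Section 5 gives the construction and Appendix C completes the proof. By (2), dimension $\exp(C(\log\log K)^2)$ suffices. The bound of Liu et al. alone gives $K^{o(1)}$. Thus, in the worst case, knowing that every response is a straight line gains only a constant factor over copying the nearest calibrated distribution.

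**Corollary 1 (Coverage in the target risk).** *For $d\ge Ck^6D_k^4$ and every design, there are affine source and target families $\mathbf P,\mathbf Q$ of speed at most $C$, and a $C$-Lipschitz head $H$, with the following properties. At every $a\in\mathcal A$, we have $P^a=Q^a$ and $H$ has zero prediction error. Nevertheless,*
$$\frac1K\sum_t\mathbb E_{Q^t}|H(Z)-t|\ \ge\ \frac1K\sum_t\mathbb E_{P^t}|H(Z)-t|+c\rho(\mathcal A).$$

With the identity adapter, the prediction and discrepancy terms in Theorem 2 of Anonymous (2027) vanish in this example. The calibration data are exactly those of a target with no shift.

### 4.3 Scalar Features

Let $K=2n$. A design is *paired* if it contains exactly one level from each pair $\{2i,2i+1\}$. Every paired design has size $n$ and coverage $1/2$.

**Theorem 2 (Equal coverage, different errors).** *The design of all even levels has $\mathcal E_1(\mathcal A)\ge cL$. With probability at least $1-1/K$, a uniformly random paired design has*
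$$\mathcal E_1(\mathcal A)\le CLK^{-1/7}\log^2K.$$

Appendix D contains the proof. The upper bound covers all affine families, including those chosen after the design is drawn. Some condition on the dimension is therefore necessary in Theorem 1.

### 4.4 From Ambiguity to Disclosure

In two-party disclosure for the index predicate, Alice holds $y\in\{0,1\}^n$ and a secret bit, and Bob holds an index $i$. Using shared randomness, each sends one message to a referee who knows $y$ and $i$ but not the randomness. We require the total variation distance between the message laws under the two secrets to be at most $0.1$ if $y_i=0$, and at least $0.9$ if $y_i=1$.

**Theorem 3 (Converse reduction).** *Fix $\gamma\in(0,1)$. If $\mathcal E_d(\mathcal A)\ge\gamma L$ for every paired design on $K=2n$ levels, then such a protocol exists with $O_\gamma(d\log(dK))$ bits of communication.*

Appendix E contains the proof. Take $y$ to be a row of a truth table. Then Theorem 1 in constant dimension would give every two-party predicate on $k$-bit inputs a protocol with $O(k)$ bits. For comparison, Corollary 32 of [PSM] gives $2^{O(\log^2k)}$ bits.

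## 5 From Disclosure Schemes to Affine Twins

The twins have two parts. A *carrier* of constant speed encrypts the sign distinguishing them and is shared by all gaps of $\mathcal A$. Slowly moving *gates* release the keys near the levels where they are needed.

We fix two auxiliary symmetric random variables.

- The variable $\Xi$ is integrable, and its characteristic function $\varphi$ vanishes outside $[-\eta,\eta]$, where $\eta=1/(40K)$.
- The variable $\Lambda$ is integer valued with finite variance. The periodic function $\chi(x)=\mathbb Ee^{2\pi\mathrm ix\Lambda}$ is smooth, positive when $\operatorname{dist}(x,\mathbb Z)<1/5$, and zero otherwise.

Both exist: take normalized self-convolutions of smooth, even, nonnegative bumps, on the line and on the circle respectively. The law of $\Lambda$ does not depend on $K$.

### 5.1 Selecting Unseen Intervals

A dyadic interval is a set $\{rh,\dots,(r+1)h-1\}$ with $h\in\{1,2,4,\dots\}$. An *admissible system* consists of families $\mathcal I_0,\dots,\mathcal I_J$ of dyadic intervals in $\mathcal C$, where $J\le k$. All intervals in $\mathcal I_j$ have length $h_j$, with $h_0\ge\dots\ge h_J$, and
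$$\operatorname{dist}(I,\mathcal A)\ge h_j\quad(I\in\mathcal I_j), \tag{3}$$
$$\operatorname{dist}(I,I')>2^{j'-j}h_j\quad(I\in\mathcal I_j,\ I'\in\mathcal I_{j'},\ j<j'). \tag{4}$$
Condition (4) will allow gaps of different sizes to reuse the same carrier coordinates.

**Lemma 1 (Selection).** *Every design has an admissible system with $\sum_I|I|^2\ge cK\rho(\mathcal A)$.*

### 5.2 Gates

**Lemma 2 (Slow disclosure).** *There is an integer $N\le Ck^2D_k^2$ with the following property. For every $S\subseteq\mathcal C$ and $\ell\ge1$, there are random affine maps $Y_b:\mathbb R\to\mathbb R^N$, $b=\pm1$, with integrable intercepts and mean squared slope at most $N/\ell^2$, such that:*

1. *If $t\in\mathcal C$ and $\operatorname{dist}(t,S)\ge\ell$, the law of $Y_b(t)$ does not depend on $b$.*
2. *If $t\in S$, some $1$-Lipschitz $g:\mathbb R^N\to[-1,1]$ satisfies $\mathbb E|g(Y_b(t))-b|\le1/2$ for both $b$. It depends on $t$ only through $\lfloor4t/\ell\rfloor$.*

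Appendices A and B prove these lemmas.

### 5.3 The Shared Carrier

Fix an admissible system. Let $2^m$ be the least power of two that is at least $16(k+1)N$. An interval $I\in\mathcal I_j$ with left endpoint $rh_j$ has *type* $\tau=(j,r\bmod2^m)$ and center $u_I$. Let $S_\tau$ be the union of the intervals of type $\tau$. We use only types that occur.

The carrier has one coordinate for each triple
$$(l,\alpha,\beta),\qquad 2\le l\le m,\quad\alpha\in\mathbb Z/l\mathbb Z,\quad\beta\in\mathbb Z/2^l\mathbb Z.$$
In this coordinate, $X$ is a copy of $\Xi$ and $V$ is a copy of $2\pi l2^{-l}\Lambda$. All copies are independent. Write $e_l(\tau)$ for the coordinate vector indexed by $(l,j\bmod l,r\bmod2^l)$, and set
$$\omega_\tau=\frac1{h_j}\sum_{l=2}^m\frac{e_l(\tau)}l,\qquad\text{so that}\qquad\|\omega_\tau\|\le\frac1{h_j}.$$

Fix a sign $s=\pm1$. Given $(X,V)$, draw independent keys $b_\tau\in\{\pm1\}$ with
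$$\mathbb E[b_\tau\mid X,V]=s\cos\langle\omega_\tau,X+u_IV\rangle, \tag{5}$$
where $I$ has type $\tau$. The choice of $I$ does not matter, because $2^mh_j\langle\omega_\tau,V\rangle\in2\pi\mathbb Z$.

Given all these variables, draw independent gates $Y_\tau$ from Lemma 2, with set $S_\tau$, secret $b_\tau$ and length $\ell=2^{m-2}h_j$. Define
$$Q_s^t=\mathcal L\big(X+tV,\ (h_jY_\tau(t))_{\tau=(j,r)}\big). \tag{6}$$

**Proposition 1.** *The families (6) are twins of speed at most $C$ in dimension at most $Ck^6D_k^4$. For each interval $I$ of the system, there is a $2$-Lipschitz function $\Phi_I$ with $|\Phi_I|\le|I|$ and*
$$\int\Phi_I\,d(Q_+^t-Q_-^t)\ge c|I|\qquad(t\in I).$$

Appendix C proves the proposition.

## 6 Conclusion

The coverage barrier does not depend on irregular individual responses. Straight lines attain it up to a constant for every design, in a dimension that is quasipolynomial in $\log K$. For scalar features, randomizing the design overcomes it.

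We have not determined the smallest dimension in Theorem 1, the optimal scalar exponent, or whether the factor $\sqrt k$ is needed for general weights. Our slope bound is in mean square, and we make no claim for almost surely bounded slopes.

## References

Anonymous. Condition coverage in sparse target calibration for domain adaptation. ICLR submission, 2027.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

S. Chewi, J. Clancy, T. Le Gouic, P. Rigollet, G. Stepaniants, and A. Stromme. Fast and smooth interpolation on Wasserstein space. *AISTATS*, 2021.

R. Gay, I. Kerenidis, and H. Wee. Communication complexity of conditional disclosure of secrets and attribute-based encryption. *CRYPTO*, 2015.

Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *J. Comput. Syst. Sci.*, 60, 2000.

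P. Hermann and H. Holzmann. Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245, 2021.

M. Kim. Predicting future distributions by time-weighted matching. arXiv:2606.07325, 2026.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

T. Liu, V. Vaikuntanathan, and H. Wee. Towards breaking the exponential barrier for general secret sharing. *EUROCRYPT*, 2018.

B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 42, 1975.

I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39, 1991.

[PSM] Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 3, 1952.

R. Zhang and X. Zheng. When does flow matching identify the coupling? arXiv:2612.50449, 2026.

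## A Proof of the Selection Lemma

Assume $\mathcal U\ne\emptyset$. For each maximal run of $g$ unseen levels, let $h$ be the largest power of two with $4h-3\le g$. Removing $h-1$ levels from each end leaves at least $2h-1$ levels. These contain a dyadic interval of length $h$ at distance at least $h$ from $\mathcal A$. Choose one and call it a *block*. The run contributes at most $g^2\le64h^2$ to $K\rho(\mathcal A)$.

List the points of the blocks, block by block, in order of nonincreasing block length. Let $w_i$ be the length of the block containing the $i$th point. Then $K\rho(\mathcal A)\le64\sum_iw_i$.

Put $n_j=16^jw_1$. Let $J\le k$ be the last index for which the list has at least $n_J$ points. For $j\le J$, let $F_j$ be the first $n_j$ points and put $h_j=w_{n_j}$. By monotonicity,
$$\sum_iw_i\le n_0h_0+\sum_{j\le J}n_{j+1}h_j\le17\sum_{j\le J}n_jh_j.$$
A block of length $w$ starts after a multiple of $w$ entries, and $w$ divides $n_j$. Hence $F_j$ is a union of whole blocks. It splits into $n_j/h_j$ dyadic intervals of length $h_j$, all satisfying (3).

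Let $\mathcal I_j$ consist of those pieces whose distance from $F_i$ exceeds $2^{j-i}h_i$ for every $i<j$. This gives (4). A piece discarded because of $F_i$ lies entirely within distance $(2^{j-i}+1)h_i$ of one of the $n_i/h_i$ pieces of $F_i$. The number of discarded points is therefore at most
$$\sum_{i<j}(2^{j-i+1}+3)n_i\le\Big(\frac27+\frac15\Big)n_j<\frac{n_j}2.$$
Thus $\sum_I|I|^2\ge\frac12\sum_jn_jh_j\ge K\rho(\mathcal A)/2176$. ∎

## B Proof of the Gate Lemma

We first build a switch that shows a bit only when one binary digit of the level's cell has a given value. We then use switches to display a transcript.

For $o\in\{0,1/2\}$ and $t\in\mathcal C$, put $x^o(t)=\lfloor t/\ell+o\rfloor$. This integer lies in $[0,2^k-1]$, and we identify it with its binary digits.

**Switches.** Fix $o$, a digit position $p$ and a value $e$. The set $\{x\in\mathbb R:\lfloor x/2^p\rfloor\equiv e\bmod2\}$ is a periodic union of intervals. Shorten each interval by $1/8$ at both ends. Convolve the resulting indicator with a fixed smooth probability density supported in $[-1/16,1/16]$. The result is a function
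$$F(x)=\sum_{w\in\mathbb Z}f_we^{\mathrm i\pi wx/2^p},\qquad |f_w|\le\frac C{(1+|w|)(1+|w|/2^p)^3}.$$
The first factor in the denominator comes from the indicator and the second from the mollifier. Since $F$ takes the value $1$,
$$1\le A:=\sum_w|f_w|\le Ck,\qquad\sum_w|f_w|(w/2^p)^2\le C.$$
Put $G(t)=F(t/\ell+o)$. Drawing $w$ with probability $|f_w|/A$ gives real random variables $(v,\Theta)$ such that
$$G(t)=A\,\mathbb Ee^{\mathrm i(tv+\Theta)}\quad(t\in\mathbb R),\qquad\mathbb Ev^2\le C/\ell^2.$$

To store $q\in\{\pm1\}$, draw $\Xi$ independently, and then draw a sign $\beta$ with conditional mean $q\cos(\Xi-\Theta)$. The switch is the affine map $t\mapsto(\Xi+tv,\beta)$. Expanding the cosine gives
$$\mathbb E\big[\beta e^{\mathrm i\xi(\Xi+tv)}\big]=\frac q{2A}\big[\varphi(\xi-1)G(\xi t)+\varphi(\xi+1)G(-\xi t)\big]. \tag{7}$$

If $x^o_p(t)\ne e$, then $G$ vanishes within $\ell/16$ of $t$. Since $\eta t\le1/40$, expression (7) vanishes for every $\xi$. The switch's law at $t$ then does not depend on $q$.

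If $x_p^o(t)=e$ and the fractional part of $t/\ell+o$ lies in $[1/4,3/4)$, then $G(t)=1$. Taking $\xi=1$ shows that $2A\beta\cos(\Xi+tv)$ has mean $q$.

**Assembly.** Let $f_o$ be the indicator of $x^o(S)$. Independently for the two offsets, draw the strings of a disclosure scheme for $f_o$ with secret $b$. Store each bit of $M_{p,e}$ in $R=\lceil16D_kA_{\max}^2\rceil$ conditionally independent switches with parameters $(o,p,e)$. Here $A_{\max}\le Ck$ bounds all values of $A$.

There are at most $4D_kR$ switches. After padding with zero coordinates, the dimension and slope bounds hold with some $N\le Ck^2D_k^2$.

At level $t$, the law of the switches for offset $o$ depends on the strings only through $M(x^o(t))$. If $\operatorname{dist}(t,S)\ge\ell$, then $f_o(x^o(t))=0$ for both offsets. This proves part 1.

For $t\in S$, choose the offset for which the fractional part of $t/\ell+o$ lies in $[1/4,3/4)$. Both $o$ and $x^o(t)$ are determined by $\lfloor4t/\ell\rfloor$. Estimate each transcript bit from its switches $(z_r,\beta_r)$ by
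$$\frac{2A}R\sum_{r=1}^R\operatorname{clip}_{[-1,1]}(\beta_r)\cos z_r.$$
This estimate is $1$-Lipschitz and unbiased, with variance at most $1/(4D_k)$. Different bits use disjoint coordinates. Hence the estimated transcript $\widehat M$ is a $1$-Lipschitz function, and $\mathbb E\|\widehat M-M\|\le1/2$.

Since $f_o(x^o(t))=1$, the transcript determines $b$. Distinct sign vectors are at least $2$ apart, so this decoding map is $1$-Lipschitz. Extend it to a $1$-Lipschitz map into $[-1,1]$ and compose with $\widehat M$. This proves part 2. ∎

## C Proof of the Coverage Bound

*Proof of Proposition 1.* We bound the speed and dimension, show agreement on $\mathcal A$, and then construct the test functions.

**Speed and dimension.** The carrier satisfies
$$\mathbb E\|V\|^2\le C\sum_{l\ge2}l2^l\cdot l^24^{-l}\le C.$$
There are at most $(k+1)2^m$ types, and each scaled gate has mean squared slope at most $16N4^{-m}$. The gates therefore contribute at most $1$ in total. The dimension is at most
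$$2m2^m+(k+1)2^mN\le C4^m\le Ck^6D_k^4.$$

**Agreement at calibration levels.** Fix $a\in\mathcal A$. Call $\tau=(j,r)$ *active* if $\operatorname{dist}(a,S_\tau)<2^{m-2}h_j$. By Lemma 2, the law of an inactive gate at $a$ does not depend on its key. It suffices to show that, given $X+aV$, the active keys are independent fair signs.

For each active $\tau$, let $u_\tau$ be the center of a nearest interval of that type, and put $y_\tau=(u_\tau-a)/h_j$. By (3),
$$1\le|y_\tau|<2^{m-1}.$$
Let $T$ be a nonempty set of active types. Choose $\tau^*\in T$ maximizing $|y_\tau|$, and choose $l\in\{2,\dots,m\}$ with
$$2^{l-2}\le|y_{\tau^*}|<2^{l-1}.$$

We claim that no other $\tau\in T$ has $e_l(\tau)=e_l(\tau^*)$. Suppose one does, and let $j,j^*$ be the first components of the two types.

- If $j=j^*$, then $y_\tau-y_{\tau^*}$ is a nonzero multiple of $2^l$. This is impossible because both numbers have modulus below $2^{l-1}$.
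- If $j\ne j^*$, then $|j-j^*|\ge l$. By (4), the two centers are more than $2^l\max(h_j,h_{j^*})$ apart. But each is within $2^{l-1}\max(h_j,h_{j^*})$ of $a$.

This proves the claim.

For $\epsilon\in\{\pm1\}^T$, put $\zeta_\epsilon=\xi+\sum_{\tau\in T}\epsilon_\tau\omega_\tau$. By (5),
$$\mathbb E\Big[e^{\mathrm i\langle\xi,X+aV\rangle}\prod_{\tau\in T}b_\tau\Big]=\Big(\frac s2\Big)^{|T|}\sum_\epsilon\mathbb Ee^{\mathrm i\langle\zeta_\epsilon,X\rangle}\;\mathbb Ee^{\mathrm i\langle a\zeta_\epsilon+\sum_\tau\epsilon_\tau(u_\tau-a)\omega_\tau,\,V\rangle}.$$
The first expectation in a summand vanishes unless $\|\zeta_\epsilon\|_\infty\le\eta$. The second is a product over coordinates. By the claim, its factor in coordinate $e_l(\tau^*)$ is
$$\chi\big(\epsilon_{\tau^*}2^{-l}y_{\tau^*}+l2^{-l}a\langle\zeta_\epsilon,e_l(\tau^*)\rangle\big).$$
The first term of the argument has modulus in $[1/4,1/2)$. When $\|\zeta_\epsilon\|_\infty\le\eta$, the second has modulus at most $1/80$, so this factor is zero.

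Thus every summand vanishes, for every $\xi$. By Fourier uniqueness, $\mathbb E[\prod_{\tau\in T}b_\tau\mid X+aV]=0$ for every nonempty $T$. Hence $Q_+^a=Q_-^a$.

**Separation at unseen levels.** Let $I$ have type $\tau$ and length $h$. The gate length $\ell=2^{m-2}h$ is a multiple of $4h$, so Lemma 2 gives one decoder $g$ for all $t\in I$. Writing $z$ for the carrier coordinates and $z_\tau$ for the scaled gate, define
$$\Phi_I=h\cos\langle\omega_\tau,z\rangle\,g(z_\tau/h).$$
This function is $2$-Lipschitz and bounded by $h$.

For $t\in I$, the conditional mean of $g(Y_\tau(t))$ given the carrier and keys is $\theta_0+\theta b_\tau$. Here $\theta\ge1/2$, and neither coefficient depends on $s$. Put $y=(u_I-t)/h$, so that $|y|<1/2$. Equation (5) gives
$$\mathbb E\big[b_\tau\cos\langle\omega_\tau,X+tV\rangle\big]=\frac s2\prod_{l=2}^m\chi(2^{-l}y).$$
The other term in the product of cosines has mean zero, because $2\omega_\tau$ has a coordinate equal to $1/h>\eta$.

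On $[-1/8,1/8]$ we have $\chi(x)\ge e^{-Cx^2}$. The product is therefore at least an absolute constant $\kappa>0$. Subtracting the expectations for $s=\pm1$ gives $\int\Phi_I\,d(Q_+^t-Q_-^t)\ge\kappa h/2$. ∎

*Proof of Theorem 1.* Copying the nearest calibrated distribution gives the upper bound. For the lower bound, apply Proposition 1 to the system from Lemma 1. Its intervals are disjoint, so the separation is at least
$$\frac cK\sum_I|I|^2\ge c\rho(\mathcal A).$$
Rescale to speed $L$, pad with zero coordinates and apply (1).

For general weights, enlarge the level set to $\{0,\dots,2^k-1\}$. For each power of two $h\le2^k$, the dyadic intervals of length $h$ at distance at least $h$ from $\mathcal A$ form an admissible system with $J=0$. Concatenate the resulting $k+1$ constructions independently, using the same sign $s$, and divide by $\sqrt{k+1}$. This gives twins of speed at most $C$.

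For $u\in\mathcal U$, take the largest power of two $h\le(\operatorname{dist}(u,\mathcal A)+1)/2$. The dyadic interval of this length containing $u$ belongs to the corresponding system. Consequently,
$$W_1(Q_+^u,Q_-^u)\ge c\operatorname{dist}(u,\mathcal A)/\sqrt k$$
for all $u$ simultaneously. Rescale, sum with the given weights and use the triangle inequality. ∎

*Proof of Corollary 1.* Take the twins for the system from Lemma 1 and append the coordinate $t$. Use $\mathbf Q_-$ as the source and $\mathbf Q_+$ as the target. For $t$ in a selected interval $I$, set
$$\Psi(z,t)=\operatorname{dist}(t,\mathbb Z\setminus I)\big(1+\Phi_I(z)/|I|\big),$$
and set $\Psi=0$ at all other levels. This function is nonnegative, is $2$-Lipschitz in $z$, and changes by at most $2$ between consecutive levels. Extend it to a Lipschitz function and put $H(z,t)=t+\Psi(z,t)$.

The prediction error vanishes on $\mathcal A$. Since $\sum_{t\in I}\operatorname{dist}(t,\mathbb Z\setminus I)\ge|I|^2/4$, Proposition 1 and Lemma 1 give the stated risk difference. ∎

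## D Proof of the Scalar Bounds

Write $\sigma_t=Q_+^t-Q_-^t$.

### D.1 The Equally Spaced Design

Start with independent $X=\Xi$ and $V=\pi\Lambda$, and reweight their joint law by $1+s\cos(X+V)$. Since $\varphi(1)=0$, this is a probability law with the same $V$-marginal. The resulting families satisfy
$$\int e^{\mathrm i\xi z}\,d\sigma_t(z)=\sum_\pm\varphi(\xi\pm1)\,\chi\big((\xi t\pm1)/2\big).$$
For even $t\in\mathcal C$, a nonzero $\varphi$-factor puts the argument of $\chi$ within $1/80$ of $\mathbb Z+1/2$. Hence $\sigma_t=0$. For odd $t$, taking $\xi=1$ gives $\int\cos z\,d\sigma_t=1$. Rescaling and (1) prove the first assertion of Theorem 2.

### D.2 Removing Coarse Scales

From now on, take $L=1$. Twins for a paired design satisfy $W_1(Q_+^u,Q_-^u)\le2$ at every level.

**Lemma 3.** *In any dimension, twins for a paired design satisfy*
$$W_1(Q_+^u,Q_-^u)\le\frac2M+\sup\Big\{\int\psi\,d\sigma_u:\ |\psi|\le M,\ \operatorname{Lip}\psi\le2\Big\}$$
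*for every $M>0$ and every unseen $u\in[2,K-3]$.*

*Proof.* In the dual formula for $W_1$, it suffices to use bounded $1$-Lipschitz functions $\phi$. The regularization of Lasry & Lions (1986), with parameters $2M$ and $M$, gives a $1$-Lipschitz $\tilde\phi$ with $\|\phi-\tilde\phi\|_\infty\le M$ and a $(1/M)$-Lipschitz gradient.

The function $t\mapsto\int\tilde\phi\,d\sigma_t$ then has a $(2/M)$-Lipschitz derivative. It vanishes at calibration levels $a<u<a'$ with $(u-a)(a'-u)\le2$. By the error bound for linear interpolation, its value at $u$ is at most $2/M$. Take $\psi=\phi-\tilde\phi$. ∎

### D.3 Controlling Fine Scales

For a power of two $w\in[2^{-k},2^k]$, put
$$T_w(t)=\sum_{r\in\mathbb Z}\big|\sigma_t([rw,(r+1)w))\big|.$$

**Lemma 4.** *With probability at least $1-1/K$ over a random paired design, all scalar twins of speed at most $1$ and all these widths satisfy*
$$\frac1K\sum_tT_w(t)\le Ck^2\varepsilon_w,\qquad\varepsilon_w=K^{-1/4}(w^{-1/2}+w^{-1/4}).$$

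*Proof.* Partition $\mathbb R$ into windows of length $2^k$, each containing $q=2^k/w$ bins. The *itinerary* of a line $x+tv$ in a window records its bin at each $t\in\mathcal C$, with the letter $0$ when it is outside. The itinerary is determined by the position of $(x,v)$ in an arrangement of $K(q+1)$ lines. There are thus at most $C(Kq)^2\le K^C$ itineraries, and the set of itineraries is the same for every window.

Theorem 1 of Chan et al. (2014) distinguishes equal distributions on $q+1$ letters from distributions at $\ell_1$-distance at least $\varepsilon$. It succeeds with probability $2/3$ using $O(q^{2/3}\varepsilon^{-4/3}+q^{1/2}\varepsilon^{-2})$ samples. Average its conditional rejection probabilities over $Ck$ batches and threshold at $1/2$. This gives a deterministic test with error below $1/K$ that uses
$$n_*\le Ck(q^{2/3}\varepsilon^{-4/3}+q^{1/2}\varepsilon^{-2})$$
samples from each distribution.

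Given two lists of $n_*$ itineraries, run this test on their $t$th letters for each $t$. Let $R\subseteq\mathcal C$ be the set of rejected levels. There are at most $K^{Cn_*}$ possible sets $R$, and this collection does not depend on the design. A fixed $R$ misses a random paired design with probability at most $2^{-|R|}$.

A union bound now gives an event of probability at least $1-1/K$. On this event, for every $w$ and every dyadic $\varepsilon\in[2^{-k},1]$, each such $R$ disjoint from $\mathcal A$ has size at most $Ckn_*$. Assume this event.

Fix twins and a window. Let $p$ be the sum of their probabilities of a nonzero itinerary, and ignore windows with $p=0$. Divide both laws on nonzero itineraries by $p$, and put the remaining mass on the zero itinerary. Call the resulting probability laws $\nu_\pm$. Their letter marginals $\nu_\pm^t$ agree on $\mathcal A$, and the window contributes at most $p\|\nu_+^t-\nu_-^t\|_1$ to $T_w(t)$.

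Sample the two lists from $\nu_\pm$. With positive probability, the test accepts every calibration level and rejects every level with $\|\nu_+^t-\nu_-^t\|_1\ge\varepsilon$. The fraction of levels of the latter kind is therefore at most
$$Ckn_*/K\le Ck^2\big[(\varepsilon_w/\varepsilon)^{4/3}+(\varepsilon_w/\varepsilon)^2\big].$$
Summing over dyadic $\varepsilon\ge\varepsilon_w$ gives $K^{-1}\sum_t\|\nu_+^t-\nu_-^t\|_1\le Ck^2\varepsilon_w$. Finally, a line of slope $v$ visits at most $|v|+2$ windows, so the values of $p$ sum to at most $6$. ∎

*Proof of the upper bound in Theorem 2.* Let $M$ be the power of two in $[K^{1/7},2K^{1/7})$. For $\psi$ as in Lemma 3, let $\psi_w$ take its value at the left endpoint of each bin of width $w$. Then
$$|\psi_M|\le M,\qquad|\psi_w-\psi_{2w}|\le2w,\qquad|\psi-\psi_{2^{-k}}|\le2/K.$$
Telescoping gives $\int\psi\,d\sigma_t\le2\sum_{w\le M}wT_w(t)+4/K$. The boundary levels contribute $O(1/K)$ to the separation. By Lemmas 3 and 4, every pair of twins thus has separation at most
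$$C/M+Ck^2K^{-1/4}M^{3/4}\le Ck^2K^{-1/7}.$$
Apply (1). ∎

## E Proof of the Converse Reduction

Take $L=1$. For each paired design, use (1) to fix twins whose mean $W_1$-distance over the $n$ unseen levels is at least $\gamma$.

We may assume that $K$ is large in terms of $\gamma$. Otherwise, Alice sends the secret masked by a shared bit $r_j$ for each $j$ with $y_j=1$, and Bob sends $r_i$. We first allow public coins, visible to the referee, and remove them at the end.

**Choosing a design and a level.** Draw public uniform $r\in\{0,1\}^n$ and $\theta\in\mathbb Z/n\mathbb Z$. With subscripts taken modulo $n$, Alice uses the design
$$\mathcal A=\{2p+(y_{p-\theta}\oplus r_p):0\le p<n\}.$$
Bob uses $t=2p+r_p$, where $p=i+\theta\bmod n$. If $y_i=0$, then $t\in\mathcal A$. If $y_i=1$, then given $\mathcal A$, the level $t$ is uniform on $\mathcal U$.

**Discretization.** Let $B=\lceil C_\gamma dK\rceil$, and let $[\cdot]$ round down to $B^{-2}\mathbb Z^d$. For a line $Z_t=X+tV$ drawn from either twin, put
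$$\bar X=[X]+U,\qquad\bar V=[V],\qquad\bar Z_t=\bar X+t\bar V,$$
where $U$ is independent and uniform on $B^{-2}\{0,\dots,B-1\}^d$. Then $\|\bar Z_t-Z_t\|_1\le2d/B$. Also, $\bar Z_t$ differs from $[Z_t]+U$ by at most $K$ lattice steps per coordinate, by a shift independent of $U$. Their laws are therefore within total variation $dK/B$.

Let $\epsilon_t$ be the total variation distance between the laws of $\bar Z_t$ under the two twins. On $\mathcal A$, we have $\epsilon_t\le2dK/B$. At unseen levels in $[2,K-3]$, Lemma 3 gives
$$W_1(Q_+^t,Q_-^t)\le2/M+2M\epsilon_t+8d/B.$$
Take $M=8/\gamma$. For large $K$ and $C_\gamma$, the mean of $\epsilon_t$ over $\mathcal U$ is then at least $\gamma^2/32$.

**One round.** Publicly choose a uniformly shifted grid of half-open cubes of side $B$. Put $a_0=\min\mathcal A$. The cube $\Gamma$ containing $Z_{a_0}$ has the same law under both twins, so Alice and the referee can sample it from public coins. Alice then draws a line from the twin indexed by her secret, conditional on $\Gamma$.

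Alice and Bob share independent uniform pads $X',V'$ in the group $B^{-2}\mathbb Z^d/B\mathbb Z^d$. Alice sends $\bar X-X'$ and $\bar V-V'$, and Bob sends $X'+tV'$. These messages use $O(d\log B)$ bits. They determine $\bar Z_t\bmod B$ and are otherwise uniform.

We have $\bar Z_t\in\Gamma$ except with probability at most
$$\mathbb E\|\bar Z_t-Z_{a_0}\|_1/B=O(dK/B).$$
Given the grid, a lattice point is equivalent to its cube together with its residue. Hence, given $r$ and $\theta$, the total variation distance between the referee's two views is $\epsilon_t+O(dK/B)$.

**Amplification.** Repeat the whole procedure independently $O_\gamma(1)$ times, and take $C_\gamma$ sufficiently large. The distance between the views is then at least $0.95$ when $y_i=1$, and at most $0.05$ when $y_i=0$.

Finally, apply the argument of Newman (1991). Each distance is the mean, over the public coins, of a conditional distance in $[0,1]$. By Hoeffding's inequality and a union bound over the $n2^n$ inputs, some list of $O(n)$ coin values preserves all these means to within $0.05$. The parties choose an entry using their shared randomness, and Alice announces its index in $O(\log n)$ bits. ∎
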